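# Certainty-Equivalent Control in Games with Intermittent Communication: A Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the main theorem of Aggarwal, Başar and Maity on average-cost linear-quadratic games in which each controller receives its own intermittent state samples. It asserts that the full-information gains, applied to the players' conditional means, form the unique equilibrium for every fixed pair of scheduler policies. The theorem is false as stated, and we give a scalar counterexample. We then give a short proof of a corrected version for deviations with sublinear mean-square state growth. Under the original Riccati hypotheses, with a stable full-information loop, the proposed controllers form an equilibrium for open-loop schedules if sampling is synchronous or the players are decoupled. For independent Bernoulli schedulers and noise that reaches every mode, these are the only cases. Finally, for Bernoulli schedulers whose mean inter-sample times are at most a sufficiently small $\rho$, the controllers form an $O(\rho^3)$-equilibrium. This last result needs only the full-information hypotheses, and it allows unstable plants.

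## I. Introduction

Competing agents often act on a shared system through remote controllers, as in pursuit-evasion and network defense. When transmissions are costly, each controller sees the state only occasionally, and the two sides see it at different times. It is then natural to ask whether each side may keep its full-information feedback law and replace the state by an estimate.

Aggarwal, Başar and Maity [1, Theorem 2] state that this is so for every fixed pair of scheduler policies. Their argument uses two indefinite LQG problems of doubled dimension, block Riccati equations, and each player's estimate of the other's estimate. Our aim was a simpler proof. **No proof at full strength is possible, because the statement is false.** We therefore determine when it holds and give a short proof in those cases.

### A. Related Work

*1) Common samples:* Saddle points under a prescribed common sampling sequence go back to Başar [2]. Maity and Baras [3] studied costly samples that are revealed to both players. The closest result to our synchronous case is that of Huang and Zhu [4, Theorem 1]. They obtain the finite-horizon version of the same controllers by completing squares and checking first- and second-order variational conditions. The synchronous formula is thus not new. Our tools are also classical: dissipation inequalities [5], stable subspaces of Hamiltonian matrices [6], and completion of squares combined with an orthogonal splitting of the noise, as used for teams in [7].

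*2) Private information:* Behn and Ho [8] and Rhodes and Luenberger [9] showed that a better-informed player exploits the opponent's estimation error. This is the mechanism behind our counterexample. When both players have private measurements, best responses generate estimates of ever higher order [10]. Asynchronous costly sampling was considered earlier in [11], whose results we do not assess.

Our contributions are the following. Assumptions 1 and 2 below collect the hypotheses of [1] and the closed-loop stability asserted there. Deviations are admissible in the sense of Section II.

1. **Counterexample:** A scalar game satisfying all hypotheses of [1, Theorem 2] violates both of its conclusions (Example 1).
2. **Corrected theorem:** Under Assumptions 1 and 2, the controllers form an equilibrium for synchronous open-loop schedules, and for all open-loop schedules if the game is decoupled (Theorem 1). The proof uses one identity and one completion of squares.
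3. **Sharpness:** Under the same assumptions, with $(A,G)$ controllable and Bernoulli schedulers, there are no other cases (Theorem 2).
4. **Approximate equilibrium:** Under Assumption 1 alone, the same identity bounds the gain from a deviation by $O(\rho^3)$ when Bernoulli sampling is sufficiently frequent (Theorem 3).

**Organization:** Section II describes the game, and Section III states the claim of [1]. Section IV gives the corrected theorem, and Section V treats Bernoulli schedulers. Examples and conclusions follow in Sections VI and VII. The three theorems are proved in the Appendices.

**Notations:** We write $|\cdot|$ for the Euclidean or operator norm, and $|z|_M^2=z^\top Mz$. For a player $i\in\{1,2\}$, the opponent is $j=3-i$, and $\sigma_i=(-1)^i$. The letter $C$ denotes positive constants that depend only on the matrices of the game and may change from line to line.

## II. Problem Formulation

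The state $x(t)\in\mathbb R^n$ satisfies
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+G\,dW,\qquad x(0)\sim\mathcal N(0,\Sigma_0),\tag{1}$$
where $W$ is a standard Brownian motion independent of $x(0)$. Given $Q\succeq0$ and $R_i\succ0$, let
$$J_T=\mathbb E\int_0^T\big(|x|_Q^2+|u_1|_{R_1}^2-|u_2|_{R_2}^2\big)dt,\qquad J=\limsup_{T\to\infty}\frac{J_T}{T}.\tag{2}$$
Player 1 minimizes $J$ and player 2 maximizes it, so player $i$ maximizes $\sigma_iJ$.

### A. Communication Schedules

An *open-loop schedule* is a pair $(\mathsf T_1,\mathsf T_2)$ of locally finite random subsets of $(0,\infty)$, independent of $(x(0),W)$. It is *synchronous* if $\mathsf T_1=\mathsf T_2$ almost surely.

The schedules used in [1] are the *Bernoulli schedules*. For a step $h>0$, the events $\{kh\in\mathsf T_i\}$, with $k\ge1$ and $i=1,2$, are independent and have probability $1-p_i$. There are no other samples. Such a schedule is synchronous exactly when $(p_1,p_2)\in\{(0,0),(1,1)\}$.

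Throughout, the schedule is fixed and open-loop. The communication costs of [1] then do not depend on the controllers, so we omit them.

### B. Information Structures and Equilibrium

The information $\mathsf I_i(t)$ of controller $i$ consists of its samples $x(s)$ for $s\in\mathsf T_i\cap(0,t]$, its own past inputs, and each player's sampling instants up to $t$. A policy chooses $u_i(t)$ as a measurable function of $t$ and $\mathsf I_i(t)$.

A policy pair is *admissible* if its inputs are mean-square integrable on bounded intervals and $\mathbb E|x(T)|^2=o(T)$. The growth condition is implicit in [1, eq. (14)], where a terminal term is discarded.

An admissible pair with finite $J$ is an *$\varepsilon$-equilibrium* if no player $i$ can increase $\sigma_iJ$ by more than $\varepsilon$ through a unilateral change of controller that keeps the pair admissible. An *equilibrium* is a $0$-equilibrium.

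## III. Background and Preliminaries

Let $M_i=B_iR_i^{-1}B_i^\top$.

**Assumption 1.** We have stabilizability of $(A,B_1)$ and observability of $(A,Q^{1/2})$. The equation
$$A^\top P+PA+Q+P(M_2-M_1)P=0\tag{3}$$
has a minimal solution $P\succeq0$, and $\tilde A=A+(M_2-M_1)P$ is Hurwitz.

**Assumption 2.** Some $S\succeq0$ satisfies
$$A^\top S+SA+Q+SM_2S=0.\tag{4}$$

In the notation of [1], $S=-\tilde P_{11}$.

**Remark 1.** In [1], stability of $\tilde A$ and of $A+M_2S$ is stated as a consequence of the other hypotheses. It is not automatic: $A=-1$, $B_1=0$ and $B_2=Q=R_1=R_2=1$ give $P=S=1$, and both matrices vanish. We therefore assume stability of $\tilde A$ explicitly. Stability of $A+M_2S$ is used only for uniqueness.

Define
$$F_i=\sigma_iR_i^{-1}B_i^\top P,\qquad \Lambda_i=F_i^\top R_iF_i=PM_iP,\qquad A_i=A+B_iF_i .$$
The pair $\mu^*$ proposed in [1] is
$$u_i=F_i\hat x_i,\qquad \dot{\hat x}_i=\tilde A\hat x_i\ \text{ off }\mathsf T_i,\qquad \hat x_i=x\ \text{ on }\mathsf T_i,\qquad \hat x_i(0)=0.\tag{5}$$
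A star marks quantities generated by $\mu^*$. The claim of [1, Theorem 2] is that, for every fixed pair of scheduler policies, $\mu^*$ is the unique equilibrium and
$$\hat x_i^*(t)=\mathbb E[x^*(t)\mid\mathsf I_i(t)],\qquad t\ge0,\ i=1,2.\tag{6}$$

**Lemma 1.** *Under Assumptions 1 and 2, $A$ is Hurwitz and $0\prec P\preceq S$.*

*Proof.* If $Az=\lambda z$ with $z\ne0$, then (4) and observability give $2\operatorname{Re}\lambda\;\bar z^\top Sz\le-\bar z^\top Qz<0$. Hence $\operatorname{Re}\lambda<0$.

If $Pz=0$, then (3) gives first $Qz=0$ and then $PAz=0$. Thus $\ker P$ is an $A$-invariant subspace of $\ker Q$, and so it is zero.

Finally, fix $z_0$, put $\hat z(t)=e^{\tilde At}z_0$, and solve $\dot z=Az+M_2P\hat z$ with $z(0)=z_0$. By (3) and (4), the function $V=|z|_S^2-2z^\top P\hat z+|\hat z|_P^2$ satisfies
$$\dot V=-|z-\hat z|_Q^2-|Sz-P\hat z|_{M_2}^2-|\hat z|_{\Lambda_1}^2\le0 .$$
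Since $V(t)\to0$, we obtain $z_0^\top(S-P)z_0=V(0)\ge0$. ∎

## IV. Equilibrium Estimator-Controller Policy

Let $\mathcal R_i$ be the reachable subspace of $(A,B_i)$. Call the game *decoupled* if
$$F_1\mathcal R_2=0\quad\text{and}\quad F_2\mathcal R_1=0.$$
In words, neither player can move the state in a direction to which the other's gain responds.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix an open-loop schedule. Suppose that the schedule is synchronous or that the game is decoupled.*

1. *The pair $\mu^*$ is an equilibrium, and $u_i^*(t)=F_i\,\mathbb E[x^*(t)\mid\mathsf I_i(t)]$. In the synchronous case, (6) holds as well.*
2. *If also $A+M_2S$ is Hurwitz, there is $\kappa>0$ such that every admissible deviation of player $i$ satisfies*
$$\sigma_i(J_T-J_T^*)\le-\kappa\,\mathbb E\int_0^T|u_i-u_i^*|^2dt+o(T).$$

*Proof.* See Appendix I. ∎

Part 2 is the uniqueness statement: every best response to $\mu_j^*$ satisfies $\liminf_{T}T^{-1}\mathbb E\int_0^T|u_i-u_i^*|^2dt=0$. Literal uniqueness fails for an average cost. For example, when nobody samples, any two bounded inputs of bounded support form an equilibrium.

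### A. Error Dynamics and the Gain from a Deviation

This subsection uses only Assumption 1. Let $\tau_i(t)$ be the last point of $\mathsf T_i\cap(0,t]$, or $0$ if there is none. The noise accumulated since that time is
$$\nu_i(t)=\int_{\tau_i(t)}^te^{A(t-s)}G\,dW(s)+\mathbf 1_{\{\tau_i(t)=0\}}\,e^{At}x(0).$$
Put $e_i=x-\hat x_i$. Equations (1) and (5) give
$$e_i^*(t)-\nu_i(t)=\int_{\tau_i(t)}^te^{A(t-s)}B_jF_j\,(e_i^*-e_j^*)(s)\,ds,\tag{7}$$
$$dx^*=(\tilde Ax^*-B_1F_1e_1^*-B_2F_2e_2^*)\,dt+G\,dW.\tag{8}$$
By (8), if $F_1e_1^*$ and $F_2e_2^*$ are bounded in mean square, then so are $x^*$, $u_1^*$ and $u_2^*$. In that case $\mu^*$ is admissible and has finite cost.

Now let player $j$ keep the policy (5) while player $i$ deviates. Define
$$y=e_j-e_j^*,\qquad w=(u_i-F_ix)-(u_i^*-F_ix^*).$$

**Lemma 2.** *Suppose that $\mu^*$ and the deviating pair are admissible. Then*
$$\dot y=A_iy+B_iw\ \text{ off }\mathsf T_j,\qquad y=0\ \text{ on }\{0\}\cup\mathsf T_j,\tag{9}$$
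*and*
$$\begin{aligned}\sigma_i(J_T-J_T^*)={}&\mathbb E\int_0^T\big(|y|_{\Lambda_j}^2-|w|_{R_i}^2\big)dt\\&+2\,\mathbb E\int_0^T\big(y^\top\Lambda_j(e_j^*-\nu_i)+w^\top R_iF_i(e_i^*-\nu_i)\big)dt+o(T).\end{aligned}\tag{10}$$

*Proof.* Put $v=u_i-F_ix$. Off $\mathsf T_j$ we have $de_j=(A_ie_j+B_iv)\,dt+G\,dW$. Subtracting the starred equation gives (9).

Itô's formula for $|x|_P^2$, together with (3) and admissibility, gives
$$J_T=T\operatorname{tr}(PGG^\top)+\mathbb E\int_0^T\big(|u_1-F_1x|_{R_1}^2-|u_2-F_2x|_{R_2}^2\big)dt+o(T).$$
The integrand equals $\sigma_i(|e_j|_{\Lambda_j}^2-|v|_{R_i}^2)$. Substitute $e_j=e_j^*+y$ and $v=w-F_ie_i^*$, and subtract the starred identity. This gives (10) without the two occurrences of $\nu_i$.

It remains to show that those two terms have mean zero. Condition on the schedule and fix $t$. On $[0,t]$, both $u_i$ and $u_i^*$ are functions of $x(0)$ and $W|_{[0,\tau_i(t)]}$, and they are deterministic if $\tau_i(t)=0$. The differences $x-x^*$ and $\hat x_j-\hat x_j^*$ solve a noise-free linear jump system with zero initial state and input $u_i-u_i^*$. Hence $(y(t),w(t))$ is independent of the centered vector $\nu_i(t)$. ∎

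Under Assumption 2, the first integral in (10) is never positive, whatever the schedule (Appendix I). Any incentive to deviate therefore comes from the second integral, which vanishes in the two cases of Theorem 1.

## V. Bernoulli Scheduler Policies

### A. Exact Equilibrium

When the noise reaches every mode, Theorem 1 cannot be extended to any further Bernoulli schedule.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $(A,G)$ be controllable, and fix a Bernoulli schedule.*

1. *The pair $\mu^*$ is an equilibrium if and only if $(p_1,p_2)\in\{(0,0),(1,1)\}$ or the game is decoupled.*
2. *If $B_1\ne0$ and $B_2\ne0$, then (6) holds if and only if $(p_1,p_2)\in\{(0,0),(1,1)\}$.*

*Proof.* See Appendix II. ∎

A scalar game with $B_1B_2\neq0$ is never decoupled. Under the hypotheses of Theorem 2, the claim of [1] therefore fails for such a game on the whole square $[0,1]^2$ except two corners. The profitable deviation constructed in the proof changes no sample, so the opponent cannot detect it.

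### B. Approximate Equilibrium

For $p_1,p_2<1$, let $\rho=h/(1-\max\{p_1,p_2\})$. This is the larger of the two mean inter-sample times.

**Theorem 3.** *Let Assumption 1 hold. There are $\rho_0,C>0$, depending only on $(A,B_1,B_2,G,Q,R_1,R_2)$, such that $\mu^*$ is a $C\rho^3$-equilibrium for every fixed Bernoulli schedule with $\rho\le\rho_0$.*

*Proof.* See Appendix III. ∎

Assumption 2 is not needed here, so $A$ may be unstable.

## VI. Examples

**Example 1 (Counterexample to [1, Theorem 2]).** Take
$$A=-2,\qquad Q=3,\qquad B_1=B_2=R_1=R_2=G=1 .$$
Then $P=3/4$, $S=1$, $\tilde A=-2$ and $A+M_2S=-1$. All hypotheses of [1] hold, as do both stability properties in Remark 1.

Let $(p_1,p_2)=(1,0)$, with any $h>0$. Player 1 never samples, so $\hat x_1\equiv0$ and $u_1\equiv0$. Itô's formula for $x^2$ shows that every admissible $u_2$ yields
$$J_T=T-\mathbb E\int_0^T(x-u_2)^2dt+o(T).\tag{11}$$

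Write $x_k=x(kh)$ and $t=kh+s$, with $k\ge1$ and $0\le s<h$. The policy (5) is $u_2=\frac34e^{-2s}x_k$, and it produces
$$x=\big(1+\tfrac34s\big)e^{-2s}x_k+\nu_2,\qquad x-u_2=\tfrac14(1+3s)e^{-2s}x_k+\nu_2 .$$
The conditional mean of $x$ is thus $(1+\frac34s)\hat x_2$, so (6) fails.

The alternative policy $u_2=e^{-s}x_k$, with $u_2=0$ before time $h$, produces $x-u_2=\nu_2$. Both pairs are admissible, because $(1+\frac34h)e^{-2h}<1$ and $e^{-h}<1$. The noise $\nu_2(t)$ is independent of $x_k$, and $\mathbb Ex_k^2\ge(1-e^{-4h})/4$. By (11), player 2 gains at least
$$\frac{1-e^{-4h}}{64h}\int_0^he^{-4s}ds=\frac{(1-e^{-4h})^2}{256\,h}>0$$
by switching. Hence $\mu^*$ is not an equilibrium.

Using the true conditional means does not repair the claim. If $u_i=F_i\,\mathbb E[x\mid\mathsf I_i]$ for both players, then $\frac{d}{dt}\mathbb Ex=\tilde A\,\mathbb Ex$. So $\mathbb Ex\equiv0$, and again $u_1\equiv0$. Now $x-u_2=\frac14e^{-5s/4}x_k+\nu_2$, and the same deviation gains at least the amount displayed above.

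The example also locates an error in the original proof. In [1, Appendix I], the quantity $\hat x_{12}=\mathbb E[\hat x_1\mid\mathsf I_2]$ is reset to $x$ whenever player 2 samples. Here $\hat x_{12}\equiv0$, whereas $x_k\neq0$ almost surely.

**Example 2 (The plants simulated in [1]).** These have $A=1.5$ and $A=0$. They satisfy Assumption 1, with $\tilde A=-\sqrt{17}/2$ and $\tilde A=-\sqrt2\,I$ respectively. By Lemma 1, neither satisfies Assumption 2, so both lie outside the hypotheses of [1, Theorem 2]. Theorem 3 applies to both for sufficiently small $\rho$. We do not claim that the particular sampling parameters in [1] meet that threshold.

## VII. Conclusions & Discussion

The main theorem of [1] does not hold for general asynchronous schedules. Under Assumptions 1 and 2, identity (10) proves the equilibrium property for synchronous schedules and for decoupled games. For Bernoulli schedules with $(A,G)$ controllable, no other case is possible.

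In general, the scheduling problem solved in [1] should therefore be read as a game in which both controllers are constrained to be (5). Theorem 3 shows that, at any fixed and sufficiently frequent Bernoulli schedule, a player gains little by dropping that constraint. We do not settle whether an exact equilibrium of another form exists for general asynchronous schedules.

## Appendix I: Proof of Theorem 1

*The second integral in (10) vanishes.* If the schedule is synchronous, then $\hat x_1^*=\hat x_2^*$, and (7) gives $e_1^*=e_2^*=\nu_1=\nu_2$. If the game is decoupled, then (7) gives $e_i^*-\nu_i\in\mathcal R_j\subseteq\ker F_i$, and (9) gives $y\in\mathcal R_i\subseteq\ker\Lambda_j$. In either case the integrand is zero.

In both cases $F_ie_i^*=F_i\nu_i$. This is bounded in mean square because $A$ is Hurwitz, so $\mu^*$ is admissible with finite cost and Lemma 2 applies. Moreover, $\hat x_i^*(t)$ is $\mathsf I_i(t)$-measurable and $\mathbb E[\nu_i(t)\mid\mathsf I_i(t)]=0$. The assertions about conditional means follow.

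*The first integral in (10) is nonpositive.* Set $D_1=P$ and $D_2=S-P$. Both are positive semidefinite by Lemma 1. By (3) and (4),
$$A_i^\top D_i+D_iA_i+\Lambda_j+D_iM_iD_i=\begin{cases}-Q,&i=1,\\0,&i=2.\end{cases}$$
Put $r=w-R_i^{-1}B_i^\top D_iy$. Completing the square along (9) gives
$$|y|_{\Lambda_j}^2-|w|_{R_i}^2\le-|r|_{R_i}^2-\frac{d}{dt}|y|_{D_i}^2\qquad\text{off }\mathsf T_j .$$
The points of $\mathsf T_j$ cut $[0,T]$ into finitely many intervals. On each of them, $|y|_{D_i}^2$ starts at zero and stays nonnegative. Integrating and using (10), we get
$$\sigma_i(J_T-J_T^*)\le-\mathbb E\int_0^T|r|_{R_i}^2dt+o(T).\tag{12}$$
This proves part 1.

*Uniqueness.* Put $\xi=x-x^*$, so that $\xi(0)=0$. Off $\mathsf T_j$,
$$\dot y=(A_i+M_iD_i)y+B_ir,\qquad \dot\xi=\tilde A\xi+B_iw-B_jF_jy .$$
The matrix $A_i+M_iD_i$ equals $A$ for $i=1$ and $A+M_2S$ for $i=2$, so it is Hurwitz. Young's convolution inequality on each of the above intervals gives $\int_0^T|y|^2\le C\int_0^T|r|^2$. The same bound follows in turn for $w$, for $\xi$, and for $u_i-u_i^*=w+F_i\xi$. Together with (12), this proves part 2. ∎

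## Appendix II: Proof of Theorem 2

Both "if" statements follow from Theorem 1. For the converses, suppose that $(p_1,p_2)\notin\{(0,0),(1,1)\}$. Choose $i$ with $p_i\le p_j$. Then $p_i<1$ and $p_j>0$.

*Step 1: A private innovation.* For $k\ge2$, let $\Omega_k$ be the event that

- player $i$ samples at $(k-1)h$ and at $kh$;
- player $j$ does not sample at $kh$;
- if $p_j<1$, player $j$ samples at $(k-1)h$.

Its probability $\pi>0$ does not depend on $k$. On $\Omega_k$, the input $u_j((k-1)h+s)$ for $0\le s<h$ equals $F_je^{\tilde As}x((k-1)h)$ if $p_j<1$, and zero if $p_j=1$. Player $i$ therefore knows both inputs on that interval. From its two samples it can compute
$$\zeta_k=\int_{(k-1)h}^{kh}e^{A(kh-s)}G\,dW(s)\sim\mathcal N(0,\Gamma).$$
Here $\Gamma\succ0$, because $(A,G)$ is controllable.

On $\Omega_k$, the input $u_j^*$ does not depend on $\zeta_k$ during $[kh,(k+1)h)$. Given the schedule, and up to terms independent of $\zeta_k$, we thus have
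$$\hat x_i^*(kh+s)=e^{\tilde As}\zeta_k,\qquad x^*(kh+s)=X(s)\zeta_k,\qquad 0\le s<h,$$
where $X$ is defined on $[0,\infty)$ by
$$\dot X=AX+B_iF_ie^{\tilde As},\qquad X(0)=I.\tag{13}$$

If (6) holds, then
$$0=\mathbb E\big[\mathbf 1_{\Omega_k}\,e_i^*(kh+s)\,\zeta_k^\top\big]=\pi\big(X(s)-e^{\tilde As}\big)\Gamma .$$
Differentiating at $s=0$ gives $M_jP=0$, and hence $B_j=0$. This proves part 2. For the rest of the proof, suppose that $\mu^*$ is an equilibrium.

*Step 2: A deviation that changes no sample.* Take a vector $c\in\mathbb R^n$ and a deterministic input $\delta\in L^2[0,h]$ with
$$\int_0^he^{-As}B_i\delta(s)\,ds=0.\tag{14}$$
The solution of $\dot\phi=A\phi+B_i\delta$ with $\phi(0)=0$ then has $\phi(h)=0$.

Let player $i$ add $\delta(s)\,c^\top\zeta_k$ to its input at time $kh+s$ whenever $\Omega_k$ occurs. By induction on $k$, the state is unchanged at all multiples of $h$, so $\hat x_1$ and $\hat x_2$ are unchanged. In between, the state changes by $\mathbf 1_{\Omega_k}\phi(s)\,c^\top\zeta_k$. This is bounded in mean square, so the deviation is admissible.

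By Step 1, the expected cost changes by the same amount on every interval with $k\geq 2$. Consequently, $J$ changes by
$$\frac\pi h\big(2\ell\,\Gamma c+b\,c^\top\Gamma c\big),$$
where
$$\ell=\int_0^h\big(\phi^\top QX-\delta^\top B_i^\top Pe^{\tilde As}\big)ds,\qquad b=\int_0^h\big(|\phi|_Q^2-\sigma_i|\delta|_{R_i}^2\big)ds .$$
If $\ell\neq0$, taking $c$ to be a small positive multiple of $\sigma_i\ell^\top$ is profitable. Hence $\ell=0$ for every $\delta$ satisfying (14).

*Step 3: The first-order condition.* Since $A$ and $\tilde A$ are Hurwitz, both $X$ and
$$Y(s)=\int_s^\infty e^{A^\top(t-s)}QX(t)\,dt$$
are exponential polynomials whose exponents have negative real part. We have $\dot Y=-QX-A^\top Y$. Integration by parts gives
$$\ell=\int_0^h\delta^\top B_i^\top\big(Y-Pe^{\tilde As}\big)ds .$$
This vanishes whenever (14) holds, so there is a constant matrix $N$ with
$$B_i^\top\big(Y(s)-Pe^{\tilde As}\big)=B_i^\top e^{-A^\top s}N\qquad\text{on }[0,h].$$
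The exponents on the right have positive real part. By linear independence of exponential monomials, both sides vanish identically. Thus
$$B_i^\top Y(s)=B_i^\top Pe^{\tilde As},\qquad s\ge0.\tag{15}$$

By (13) and (15), the pair $(X,Y)$ is a decaying solution of
$$\frac d{ds}\begin{bmatrix}X\\Y\end{bmatrix}=H\begin{bmatrix}X\\Y\end{bmatrix},\qquad H=\begin{bmatrix}A&\sigma_iM_i\\-Q&-A^\top\end{bmatrix}.$$
The Hamiltonian matrix $H$ is similar to $-H^\top$, so its stable subspace has dimension at most $n$. Since $X(0)=I$, that subspace is the graph of $\Pi=Y(0)$. Hence $Y(s)=\Pi X(s)$ for all $s\ge0$. Also, $X^\top Y-Y^\top X$ is constant and tends to zero, so $\Pi$ is symmetric. Using (15), first at $s=0$ and then for all $s$, we obtain
$$(\Pi-P)B_i=0,\qquad F_i\big(X(s)-e^{\tilde As}\big)=0.\tag{16}$$

*Step 4: Decoupling.* By (13), the Laplace transform of the second identity in (16) is
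$$F_i(zI-A)^{-1}B_jF_j\,(zI-\tilde A)^{-1}=0 .$$
Since $P$ is invertible, $B_jF_j=\sigma_jM_jP$ has the same range as $B_j$. Therefore $F_i(zI-A)^{-1}B_j=0$, that is, $F_i\mathcal R_j=0$.

Next, differentiating $Y=\Pi X$ at $s=0$ gives $A^\top\Pi+\Pi A_i+Q=0$. Equation (3) reads $A^\top P+PA_i+Q=\sigma_i\Lambda_j$. Put $D=\sigma_i(\Pi-P)$, so that $DB_i=0$ by (16). Subtracting the two equations gives
$$A^\top D+DA+\Lambda_j=0 .$$
As $A$ is Hurwitz, it follows that
$$0=B_i^\top DB_i=\int_0^\infty\big(F_je^{As}B_i\big)^\top R_j\big(F_je^{As}B_i\big)\,ds .$$
Hence $F_j\mathcal R_i=0$, and the game is decoupled. ∎

## Appendix III: Proof of Theorem 3

We use the two norms
$$\|f\|_T=\Big(\frac1T\,\mathbb E\int_0^T|f|^2dt\Big)^{1/2},\qquad \|f\|_{T,\infty}=\sup_{t\le T}\big(\mathbb E|f(t)|^2\big)^{1/2},$$
and write $\|f\|$ for either one. Take $\rho_0$ so small that $|A|$, $|A_1|$ and $|A_2|$ are at most $1/(4\rho_0)$.

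*Step 1: The effect of frequent resets.* The interval $(s,t]$ contains at least $(t-s)/h-1$ multiples of $h$, and $p_l\le\exp(-(1-p_l))$. Therefore, for $l=1,2$,
$$\mathbb P\big(\mathsf T_l\cap(s,t]=\emptyset\big)\le\exp\big(1-(t-s)/\rho\big).\tag{17}$$

Let $Z\in\{A,A_1,A_2\}$, and let $f$ be a process such that $f(s)$ is independent of the scheduling decisions after time $s$. Put
$$g(t)=\int_{\tau_l(t)}^te^{Z(t-s)}f(s)\,ds .$$
Minkowski's inequality and (17) give
$$\big(\mathbb E|g(t)|^2\big)^{1/2}\le2\int_0^te^{-(t-s)/(4\rho)}\big(\mathbb E|f(s)|^2\big)^{1/2}ds .$$
By Young's inequality,
$$\|g\|\le8\rho\,\|f\|.\tag{18}$$
Similarly, (17) and the Itô isometry give
$$\mathbb E|\nu_l(t)|^2\le6\rho\operatorname{tr}(GG^\top)+3e^{-t/(2\rho)}\operatorname{tr}\Sigma_0.\tag{19}$$

*Step 2: The errors under $\mu^*$.* Applying (18) to (7) gives
$$\|e_l^*-\nu_l\|\le C\rho\big(\|e_1^*\|+\|e_2^*\|\big).$$
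These norms are finite, since only finitely many schedules can occur on $[0,T]$. After decreasing $\rho_0$, we obtain
$$\|e_1^*\|+\|e_2^*\|\le2\big(\|\nu_1\|+\|\nu_2\|\big).$$
In the norm $\|\cdot\|_{T,\infty}$, this and (19) show that the errors are bounded in mean square. By (8), $\mu^*$ is admissible and has finite cost. In the norm $\|\cdot\|_T$, they give, for all sufficiently large $T$,
$$\|\nu_l\|_T+\|e_l^*\|_T\le C\rho^{1/2},\qquad \|e_l^*-\nu_l\|_T\le C\rho^{3/2}.$$

*Step 3: Deviations.* Consider any admissible deviation of player $i$. Policies are causal, so (18) applies to (9) and gives $\|y\|_T\le C\rho\|w\|_T$. Let $\lambda>0$ be the smallest eigenvalue of $R_i$. By (10) and the Cauchy–Schwarz inequality,
$$\frac{\sigma_i(J_T-J_T^*)}{T}\le-(\lambda-C\rho^2)\,\|w\|_T^2+C\rho^{3/2}\,\|w\|_T+o(1).$$
Decrease $\rho_0$ so that $C\rho_0^2\le\lambda/2$. Maximizing over $\|w\|_T$ bounds the right side by $C\rho^3+o(1)$. Letting $T\to\infty$ proves the theorem. ∎
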